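# The Phase Transition of Iterative Recovery for Sparsity in Levels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We determine the best phase transition that an iterative algorithm can have for vectors that are sparse in levels. The setting is an $m\times n$ Gaussian matrix, proportional dimensions, a random signal with $k$ bounded nonzeros in finitely many levels, and Gaussian noise of energy $\sigma^2$ that is not exponentially small. Above the threshold of Bayesian approximate message passing, a bounded number of matrix–vector products is known to suffice. We prove that below it every algorithm needs $\Omega(m/\log(2+k/\sigma^2))$ products, whatever else it computes. When all levels are very sparse and the amplitude is constant on each level, the threshold has a closed form to leading order. Normalized and restarted Conjugate Gradient Iterative Hard Thresholding attain it if the levels are switched on one at a time. On the same signals without noise, these algorithms improve on every fixed convex regularizer by a factor that can approach the number of levels.

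**INDEX TERMS** Compressed sensing, conjugate gradient iterative hard thresholding, matrix–vector complexity, phase transitions, sparsity in levels.

## I. INTRODUCTION

### A. COMPRESSED SENSING AND PHASE TRANSITIONS

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from measurements $y=Ax+\mathbf e\in\mathbb R^m$. In the sparsity in levels model [2], the coordinates are divided into levels and the number of nonzeros in each level is known. Greedy algorithms use this knowledge by thresholding each level separately [3].

Blanchard [1] proved restricted isometry guarantees in this model for Normalized Iterative Hard Thresholding (NIHT) [4] and restarted Conjugate Gradient Iterative Hard Thresholding (CGIHT) [5]. His experiments show that the required number of measurements depends on how unevenly the nonzeros are spread, and on how much of this the algorithm is told. The guarantees are too conservative to predict either effect. Even for one level, the proven recovery regions [6], [7] lie well inside the observed ones [8], [9].

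Three questions remain. How many measurements can knowledge of the levels save an iterative algorithm? Could a better search direction, or many more iterations, save more? Can hard thresholding collect the whole saving?

### B. OUTLINE AND CONTRIBUTIONS

Section II describes the Gaussian model, the algorithms, and earlier work. Section III contains the main results.

- Theorem 1 compares any algorithm that accesses $A$ through matrix–vector products with a single denoising step. It holds at finite dimensions, for any bounded random signal and any positive Gaussian noise.
- Theorem 2 gives the exact phase transition of this class for random sparse in levels vectors, at all sampling ratios, provided the noise is not exponentially small. The new part is the converse. At a fixed signal-to-noise ratio it holds for a number of products proportional to $m$, while $m$ products already reveal the entire matrix.
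- Theorem 3 treats very sparse levels with constant amplitude on each level. A graded form of NIHT and CGIHT then attains the transition to leading order.
- Theorem 4 gives a lower bound for fixed convex regularizers on those signals, without noise.

Section IV uses these results to describe when level information is valuable. The main proofs are in Appendix A.

### C. NOTATION

We write $\|\cdot\|$ for the Euclidean and operator norms, and $A^*$ for the transpose. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and $A_S$ consists of the columns indexed by $S$. Logarithms are natural. An event holds *with high probability* if its probability tends to one as $k\to\infty$.

## II. STRUCTURED SPARSITY AND ITERATIVE RECOVERY

### A. SPARSITY IN LEVELS

Partition $\{1,\dots,n\}$ into levels $S_1,\dots,S_r$ of sizes $n_1,\dots,n_r$. Level $i$ has local sparsity $k_i$ and density $q_i=k_i/n_i$. The total sparsity is $k=\sum_i k_i$.

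**Definition 1 (Gaussian model).** Independently in each level, $x$ has a uniformly random support of size $k_i$. Its nonzeros there are independent, with a law $\mu_i$ on $[-M,M]\setminus\{0\}$. The entries of $A$ are independent $\mathcal N(0,1/m)$, the noise is $\mathbf e\sim\mathcal N(0,\sigma^2I/m)$, and $x,A,\mathbf e$ are independent.

We let $k\to\infty$ with $r$, the laws $\mu_i$, and the ratios $k_i/k$, $n_i/k$, $m/k$ fixed, and with $\sigma^2/k\to s\in[0,\infty)$.

Our asymptotic lower bounds on the number of products also assume

$$\sigma>0\quad\text{and}\quad \log(2+k/\sigma^2)=o(k).\tag{1}$$

This permits $\sigma=n^{-100}$. Some noise is necessary: if $\sigma=0$ and the entries of $x$ lie in a finite set, one row of $A$ almost surely identifies $x$ by exhaustive search.

Let $X_i$ have law $(1-q_i)\delta_0+q_i\mu_i$, and let $Z$ be an independent standard normal variable. Define

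$$\mathcal E(\tau)=\frac1k\sum_{i=1}^r n_i\,\mathbb E\operatorname{Var}\big(X_i\mid\sqrt\tau X_i+Z\big).\tag{2}$$

This function is continuous, strictly decreasing unless identically zero, and tends to zero as $\tau\to\infty$ [10].

### B. MATRIX–VECTOR ALGORITHMS

**Definition 2.** A *$J$-product algorithm* receives $y$ and all parameters of the model. It adaptively requests at most $J$ products of the form $Av$ or $A^*u$, and returns an estimate $\hat x$. Its other operations are arbitrary measurable functions and may be randomized.

NIHT and all versions of CGIHT use a bounded number of products per iteration. The class also contains first order solvers for convex and nonconvex programs. It contains CoSaMP and Hard Thresholding Pursuit when their projections are computed by conjugate gradients and the inner products with $A$ and $A^*$ are counted.

Approximate message passing (AMP) [11] is another member, and was adapted to nonuniform sparsity in [12]. We use its state evolution [13], [14] in the following form. Under Definition 1, run AMP with the posterior mean denoiser of each level. For each fixed $t$, its $t$th iterate uses $O(t)$ products and satisfies

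$$\frac{\|x^t-x\|^2}{k}\to\mathcal E(\tau_t)\ \text{ in probability},\qquad \tau_0=0,\quad \tau_{t+1}=\frac{m/k}{s+\mathcal E(\tau_t)}.\tag{3}$$

The closest earlier results to our converse are those of Celentano, Montanari and Wu [15] and Montanari and Wu [16]. They show that AMP is optimal among first order methods with Lipschitz updates, when the number of iterations stays fixed as the dimension grows. Evidence of hardness for longer computations comes from overlap gaps [17] and low-degree polynomials [18]. Matrix–vector lower bounds are known for principal component analysis [19] and ill-conditioned least squares [20].

We borrow Gaussian conditioning from [13], orthogonalized queries from [16], [20], and the use of truncated likelihoods from [19]. The additional idea is to dominate the whole run by a finite family of Gaussian denoising experiments, so that no approximation error is propagated between iterations.

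### C. GRADED HARD THRESHOLDING

Let $\operatorname{DetectSupport}_l(w)$ select the $k_i$ largest magnitudes of $w$ in each level $i\le\min(l,r)$, and nothing in the other levels. Algorithm 1 is restarted CGIHT [1], [5] with this rule. It admits one new level per iteration until all are active.

> **Algorithm 1: Graded CGIHT.**
>
> Set $x^0=p^0=0$ and $T^0=\emptyset$. In iteration $l\ge1$, put $S=T^{l-1}$ and compute:
>
> 1. $g^l=A^*(y-Ax^{l-1})$.
> 2. $\beta^l=\|g^l_S\|^2/\|g^{l-1}_S\|^2$ if $l\ge2$, $S=T^{l-2}$ and $g_S^{l-1}\neq0$. Otherwise $\beta^l=0$.
> 3. $p^l=g^l+\beta^lp^{l-1}$.
> 4. $\alpha^l=\|g^l_S\|^2/\|Ap^l_S\|^2$, or $\alpha^l=1$ if $g_S^l=0$.
> 5. $w^l=x^{l-1}+\alpha^lp^l$.
> 6. $T^l=\operatorname{DetectSupport}_l(w^l)$ and $x^l=w^l_{T^l}$.
>
> Graded NIHT is the same algorithm with every $\beta^l=0$.

The name follows Graded Hard Thresholding Pursuit [21], which enlarges its support one index at a time. The mechanism is successive cancellation, as in sparse superposition codes [22], [23]. In those codes a designed power allocation starts the cascade. Here unequal densities can start it even when all amplitudes agree.

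## III. PHASE TRANSITIONS FOR SPARSITY IN LEVELS

For a random vector $x$, consider the denoising problem $Y=\sqrt\tau x+z$, where $z\sim\mathcal N(0,I_n)$ is independent of $x$. Its best success probability, over all possibly randomized estimators, is

$$\pi(\tau,\Delta)=\sup_{\hat x}\ \mathbb P\big(\|\hat x(Y)-x\|^2<\Delta\big).$$

**Theorem 1 (Reduction to denoising).** *Let $A$ and $\mathbf e$ be as in Definition 1, with $\sigma>0$. Let $x$ be any random vector independent of them with $\sigma^2+\|x\|^2\le R$. Suppose $0<\Delta\le R-\sigma^2$, $0<\gamma\le1$, $N=J+1<\min(m,n)$, and*

$$\tau\ge\frac{(1+\gamma)m}{\sigma^2+\Delta}.$$

*Then every $J$-product algorithm satisfies*

$$\mathbb P\big(\|\hat x-x\|^2<\Delta\big)\le Ne^{-\gamma^2m/8}+K^N\,\pi(\tau,\Delta+\gamma R),\tag{4}$$

*where*

$$K=\frac{3200\sqrt R}{\sigma\sqrt\gamma}\left(\frac{mR}{N(\sigma^2+\Delta)}\right)^2.$$

The signal strength $\tau$ does not grow with the number of products. Further products only increase the prefactors in (4). For sparsity in levels, the probability that $K^N$ multiplies is exponentially small.

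**Lemma 1.** *Under Definition 1, for $\tau,\gamma>0$,*

$$\pi\big(\tau,(\mathcal E(\tau)-\gamma)k\big)\le2(n+1)^r\exp\left(-\frac{\gamma^2k^2}{32M^4n}\right).$$

*Proof:* First let the coordinates of $x$ be independent, with the law of $X_i$ on level $i$. The posterior variances are independent, lie in $[0,M^2]$, and have total mean $k\mathcal E(\tau)$.

We may clip any estimate to $[-M,M]^n$. Given $Y$ and the estimate, the coordinatewise squared errors are independent and lie in $[0,4M^2]$. Their means are at least the posterior variances. Two applications of Hoeffding's inequality, each with deviation $\gamma k/2$, give the bound without the factor $(n+1)^r$.

Definition 1 is this product law conditioned on having exactly $k_i$ nonzeros in each level. Since $k_i$ is a mode of the corresponding binomial law, that event has probability at least $(n+1)^{-r}$. ∎

For a target error $0<\varepsilon<\mathcal E(0)$, define

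$$m^*(\varepsilon)=k\,\max\big\{\tau\,(s+\mathcal E(\tau)):\ \tau\ge0,\ \mathcal E(\tau)\ge\varepsilon\big\}.\tag{5}$$

**Theorem 2 (The phase transition).** *Assume Definition 1 and (1), and fix $0<\varepsilon<\mathcal E(0)$.*

*(a) If $m>m^*(\varepsilon)$, an algorithm using a bounded number of products achieves $\|\hat x-x\|^2\le\varepsilon k$ with high probability.*

*(b) If $m<m^*(\varepsilon)$, there is $c>0$, independent of $k$, such that for all large $k$, every algorithm using at most*

$$J=\frac{c\,m}{\log(2+k/\sigma^2)}$$

*products satisfies $\mathbb P(\|\hat x-x\|^2\le\varepsilon k)\le e^{-ck}$.*

Part (a) follows from the known result (3). The constant in part (b) depends on $\varepsilon$ and on the fixed parameters of the model.

We next consider very sparse levels. Delete any level with $k_i=0$ and fix amplitudes $h_i>0$. Let $\mathcal X$ be the set of vectors with exactly $k_i$ nonzeros in level $i$, each equal to $\pm h_i$. Put $\Lambda_i=\log(n_i/k_i)$ and number the levels so that

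$$\Lambda_1/h_1^2\le\dots\le\Lambda_r/h_r^2.\tag{6}$$

Define

$$E_i=\sum_{j\ge i}k_jh_j^2,\qquad m^\circ=2\max_{1\le i\le r}\frac{\Lambda_i}{h_i^2}\,(sk+E_i).\tag{7}$$

**Theorem 3 (Graded NIHT and CGIHT).** *Fix $r$, the ratios $k_i/k>0$, the amplitudes $h_i$, $s\ge0$, and $\gamma\in(0,1)$. There is $\Lambda_0$ such that the following holds under the proportional growth of Definition 1 whenever all $\Lambda_i\ge\Lambda_0$.*

*(a) Suppose $m\ge(1+\gamma)m^\circ$. For each fixed $x\in\mathcal X$, with high probability, Graded NIHT and Graded CGIHT satisfy*

$$\|x^l-x\|^2\le\gamma k\quad\text{for all }l\ge r.$$

*If $\sigma=0$, they also satisfy $\|x^l-x\|\le2^{r-l}\sqrt{\gamma k}$ for all $l\ge r$.*

*(b) Suppose $m\le(1-\gamma)m^\circ$, condition (1) holds, and $x$ is uniform on $\mathcal X$. Then the conclusion of Theorem 2(b) holds with $\varepsilon k=(1-\gamma)E_i$, where $i$ attains the maximum in (7).*

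Thus $r$ iterations of hard thresholding suffice just above $m^\circ$. Just below it, at a fixed signal-to-noise ratio, every method needs a number of products proportional to $m$.

The threshold (7) is a maximum over the levels. Convex regularization pays a sum.

**Theorem 4 (Convex regularizers).** *In the setting of Theorem 3, with $\Lambda_0$ sufficiently large, suppose $\sigma=0$ and*

$$m\le(1-\gamma)m^{\rm cvx},\qquad m^{\rm cvx}=2\sum_{i=1}^rk_i\Lambda_i.$$

*Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be convex, finite on $\mathcal X$, and chosen independently of $A$ and $y$. There is $x\in\mathcal X$, depending only on $f$, which with high probability is not the unique minimizer of $f(z)$ subject to $Az=Ax$. If $f$ is constant on $\mathcal X$, this holds for every $x\in\mathcal X$.*

The last case includes $\ell_1$ norms with any choice of weights by level, whose thresholds were studied in [24]. The proof uses the convex hull principle of [25] and the kinematic bound of [26]. Gaps between convex penalties and AMP for identically distributed coordinates were established in [27].

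## IV. THE VALUE OF LEVEL INFORMATION

### A. COARSE AND EXACT INFORMATION

An algorithm may be given a correct but coarser description, in which some levels are merged.

**Corollary 1.** *In the setting of Theorem 2, suppose all $\mu_i$ equal one law $\mu$. Merge the levels into groups, and let $\tilde m^*(\varepsilon)$ be the threshold (5) of the merged model. Then $\tilde m^*(\varepsilon)\ge m^*(\varepsilon)$, with equality if and only if the density is constant within each group. Moreover, Theorem 2(b) holds for $m<\tilde m^*(\varepsilon)$ for every algorithm that commutes with permutations of the coordinates within the groups.*

*Proof:* The scalar law of a group is the size-weighted mixture of the laws of its levels. Using the posterior mean of the mixture on each level shows that $\tilde{\mathcal E}\ge\mathcal E$. Equality at some $\tau>0$ forces the posterior means within each group to agree.

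At density $q$, the posterior mean given the observation $u$ is

$$\frac{q\,W'(u)/\sqrt\tau}{1-q+qW(u)},\qquad W(u)=\int e^{\sqrt\tau\,au-\tau a^2/2}\,d\mu(a).$$

The function $W$ is not constant, so different densities give different posterior means. Hence $\tilde{\mathcal E}=\mathcal E$ if the densities within groups agree, and $\tilde{\mathcal E}>\mathcal E$ on $(0,\infty)$ otherwise. The first claim follows because the maximum in (5) is attained at a positive $\tau$.

A uniformly random permutation within the groups turns the original signal model into the merged one. It does not change the error distribution of an algorithm that commutes with it, which proves the second claim. ∎

In [1, Fig. 3], eight levels have alternating densities $1/2$ and $0$. The minimal description used there has four groups of density $1/4$, so its optimal threshold equals that of having no levels. The partial description has densities $1/2$ and $1/6$ and a strictly smaller threshold. The exact description has a smaller one still. The greedy algorithms in that experiment show the same ordering.

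### B. THE SIZE OF THE SAVING

Let $s=0$. From (6) and (7),

$$m^\circ\le m^{\rm cvx}\le r\,m^\circ,$$

and the first inequality is an equality exactly when all ratios $\Lambda_i/h_i^2$ agree. Two examples with unit amplitudes show the range.

If $k_i=k/r$ and $\Lambda_i=i\Lambda$ with $r$ odd, then

$$m^\circ=k\Lambda\frac{(r+1)^2}{2r},\qquad m^{\rm cvx}=k\Lambda(r+1).$$

Merging all levels gives $2k\log(n/k)$, which is asymptotic to $2k\Lambda r$ as $\Lambda\to\infty$. For many levels these three quantities are nearly in the ratio $1:2:4$.

If $k_i\propto t^i$ and $\Lambda_i\propto t^{-i}$ with $0<t<1$, then $k_i\Lambda_i$ is constant and $E_i\le k_i/(1-t)$. Therefore $m^{\rm cvx}/m^\circ\ge r(1-t)$, and the advantage over every fixed convex regularizer can approach $r$.

## V. CONCLUSION

In the Gaussian model with noise satisfying (1), formula (5) is the phase transition of the whole class of matrix–vector algorithms. Within the budget of Theorem 2, no choice of step size, search direction or thresholding rule improves it. For very sparse levels of constant amplitude, NIHT and CGIHT reach it to leading order by admitting the levels in the order (6).

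The lower bound counts products, so it does not constrain a method that reads the entire matrix. We have not determined the transitions of the ungraded algorithms, and we do not claim that hard thresholding attains (5) at moderate densities.

## APPENDIX A: PROOFS

### A. THE INFORMATION IN ONE PRODUCT

Work under the assumptions of Theorem 1. By conditioning on its internal randomness, we may take the algorithm to be deterministic. Put $G=\sqrt m\,A$.

We answer the requests while building subspaces $\mathcal U_t\subset\mathbb R^m$ and $\mathcal V_t\subset\mathbb R^n$, starting from $\mathcal U_{-1}=\{0\}$ and $\mathcal V_0=\{0\}$. Let $P_t$ be the orthogonal projector onto $\mathcal V_t^\perp$. There are three kinds of step.

- *Step $0$.* Reveal $\xi_0=\sqrt{m/R}\,y$, and set $u_0=\xi_0/\|\xi_0\|$.
- *Left step.* The algorithm chooses a unit vector $u_t\perp\mathcal U_{t-1}$. Set $\mathcal V_t=\mathcal V_{t-1}$.
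- *Right step.* The algorithm chooses a unit vector $v_t\perp\mathcal V_{t-1}$. Set $\mathcal V_t=\mathcal V_{t-1}+\operatorname{span}(v_t)$. Reveal the component $\xi_t$ of $Gv_t$ orthogonal to $\mathcal U_{t-1}$, and set $u_t=\xi_t/\|\xi_t\|$.

Every step ends by revealing $\zeta_t=P_tG^*u_t$ and setting $\mathcal U_t=\mathcal U_{t-1}+\operatorname{span}(u_t)$.

By induction, $G\mathcal V_t\subset\mathcal U_t$. Thus $G^*u_t\perp\mathcal V_{t-1}$ for $t\ge1$, and in a right step $v_t^*G^*u_t=\|\xi_t\|$. The revealed vectors therefore determine $G$ on $\mathcal V_t$ and $G^*$ on $\mathcal U_t$. After orthogonalization, each request is answered by at most one step. Adding unused steps if necessary, we assume that steps $0,\dots,J$ are all taken.

Define

$$D_t=\sigma^2+\|P_tx\|^2,\qquad \Sigma_t=P_t-\frac{P_txx^*P_t}{D_t},\qquad \nu_0=\frac{D_0}R,\qquad\nu_t=\frac{D_t}{D_{t-1}}.$$

**Lemma 2.** *Given $x$ and everything revealed earlier, $\xi_t$, when present, is $\mathcal N(0,\nu_tI)$ on $\mathcal U_{t-1}^\perp$. Given also $\xi_t$,*

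$$\zeta_t\sim\mathcal N(\theta_tP_tx,\Sigma_t).$$

*Here $\theta_t=0$ in a left step. In the other steps, with the convention $1/D_{-1}=0$,*

$$\theta_t^2=\frac{\|\xi_t\|^2}{\nu_t}\left(\frac1{D_t}-\frac1{D_{t-1}}\right).\tag{8}$$

*Proof:* Let the columns of $Q_t$ be an orthonormal basis of $\mathcal U_t^\perp$, chosen from the revealed data. We prove simultaneously that, given $x$ and steps $0,\dots,t$, the rows of $Q_t^*G$ are independent $\mathcal N(0,\Sigma_t)$.

For step $0$, Gaussian regression of each row of $G$ on its measurement gives

$$G=\frac{\sqrt m\,y\,x^*}{D_0}+G',\tag{9}$$

where, given $x$, the matrix $G'$ is independent of $y$ and has independent $\mathcal N(0,\Sigma_0)$ rows. The law of such a matrix is invariant under orthogonal transformations on the left. Separating the direction $u_0$ from its complement proves the claims, with $\theta_0=\sqrt m\|y\|/D_0$.

The same invariance proves the claims for a left step.

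For a right step, let $H=Q_{t-1}^*G$ and $a=v_t^*x$, so that $D_t=D_{t-1}-a^2$. If $h^*$ is a row of $H$, then

$$\operatorname{Var}(h^*v_t)=1-\frac{a^2}{D_{t-1}}=\nu_t,\qquad \operatorname{Cov}(P_th,\,h^*v_t)=-\frac{a}{D_{t-1}}P_tx.$$

Regression now gives

$$HP_t=-\frac a{D_t}(Hv_t)(P_tx)^*+H',$$

with $H'$ independent of $Hv_t$. The rows of $H'$ are independent, with covariance

$$P_t-\left(\frac1{D_{t-1}}+\frac{a^2}{D_{t-1}D_t}\right)P_txx^*P_t=\Sigma_t.$$

Since $\xi_t=Q_{t-1}Hv_t$, separating the direction $u_t$ proves the claims with $\theta_t=-a\|\xi_t\|/D_t$. Squaring gives (8). ∎

### B. THE REDUCTION TO DENOISING

The differences in (8) telescope. Until $\mathcal V_t$ comes close to $x$, the total signal strength is therefore bounded independently of $t$.

**Proof of Theorem 1:**

*Stopping.* Put $D_*=\sigma^2+\Delta$ and $\mathcal V_N=\mathcal V_J+\operatorname{span}(\hat x)$, and define $D_N$ accordingly. If $\|\hat x-x\|^2<\Delta$, there is a first $t\in\{0,\dots,N\}$ with $D_t<D_*$. The subspace $\mathcal V_t$ has dimension at most $N$ and is determined by the transcript of the steps *before* $t$.

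By Lemma 2, each $\|\xi_j\|^2/\nu_j$ is chi-squared with at most $m$ degrees of freedom. All of these variables are at most $(1+\gamma)m$, except with probability $Ne^{-\gamma^2m/8}$.

Let $\mathcal B_t$ be the event that the first crossing occurs at $t$ and that these bounds hold for $j<t$. It remains to bound $\sum_t\mathbb P(\mathcal B_t)$. On $\mathcal B_t$, telescoping gives

$$\sum_{j<t}\theta_j^2\le\frac{(1+\gamma)m}{D_*}\le\tau,\qquad\sum_{j<t}\log\frac1{\nu_j}\le\log\frac R{D_*}.\tag{10}$$

*Rounding.* The numbers $\nu_j$ and $\theta_j$ depend on $x$. We account for this by enumerating their rounded values. Let $a_j=\lfloor m\log(1/\nu_j)\rfloor$, and let $b_j$ be $\sqrt R\,\theta_j$ rounded toward zero. Call $\ell=(a_j,b_j)_{j<t}$ the *label*, and put

$$\tilde\nu_j=e^{-a_j/m},\qquad\tilde\theta_j=b_j/\sqrt R.$$

Since $|b_j|\le b_j^2$, every label that occurs on $\mathcal B_t$ satisfies

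$$\sum_{j<t}\tilde\theta_j^2\le\tau,\qquad\sum_{j<t}(a_j+|b_j|)\le B:=\lfloor3mR/D_*\rfloor.$$

The number of such labels is at most

$$2^{2N}\binom{B+2N}{2N}\le\left(\frac{14\,mR}{ND_*}\right)^{2N}.\tag{11}$$

*Domination.* Fix one such label. Define a surrogate experiment by running the same algorithm for steps $j<t$ with different responses. When $\xi_j$ is required, draw it from $\mathcal N(0,\tilde\nu_jI)$ on $\mathcal U_{j-1}^\perp$. Return

$$\zeta_j=P_j(\tilde\theta_jx+z_j),$$

where the $z_j$ are independent standard Gaussian vectors. Write $\mathbb Q_\ell$ for the joint law of $x$ and this transcript.

We compare the conditional densities of the responses, at a pair consisting of $x$ and a transcript that lies in $\mathcal B_t$ and has label $\ell$. Since $\nu_j\le\tilde\nu_j\le e^{1/m}\nu_j$, the true density of $\xi_j$ is at most $\sqrt e$ times its surrogate density.

The two laws of $\zeta_j$ differ only in the direction of $P_jx$. In that direction their variances are $v=\sigma^2/D_j<1$ and $1$. Their means differ by $d=(\theta_j-\tilde\theta_j)\|P_jx\|$. Completing the square bounds the density ratio everywhere by

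$$v^{-1/2}\exp\left(\frac{d^2}{2(1-v)}\right)=\frac{\sqrt{D_j}}\sigma\exp\left(\frac{D_j(\theta_j-\tilde\theta_j)^2}2\right)\le\frac{\sqrt{eR}}\sigma.$$

Multiplying over the steps and integrating gives

$$\mathbb P(\mathcal B_t,\ \text{label}=\ell)\le\left(\frac{e\sqrt R}\sigma\right)^{N}\mathbb Q_\ell\big(\operatorname{dist}(x,\mathcal V_t)^2<\Delta\big).\tag{12}$$

*Simulation.* The surrogate experiment uses $x$ only through the vectors $\tilde\theta_jx+z_j$, whose coefficients are now deterministic. These vectors can all be generated from $Y=\sqrt\tau x+z$. To do so, append one coefficient so that the squares sum to $\tau$. Take an orthogonal matrix with first column $\tilde\theta/\sqrt\tau$, and apply it to the list consisting of $Y$ and $t$ fresh standard Gaussian vectors. Thus, under $\mathbb Q_\ell$, the subspace $\mathcal V_t$ is a randomized function of $Y$.

The ball of radius $\sqrt R$ in $\mathcal V_t$ has a $\sqrt{\gamma R}$-net with at most $(3/\sqrt\gamma)^N$ points. If $\operatorname{dist}(x,\mathcal V_t)^2<\Delta$, one of these points has squared distance less than $\Delta+\gamma R$ from $x$, by Pythagoras' theorem. A uniformly chosen point of the net is an estimator based on $Y$, so

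$$\mathbb Q_\ell\big(\operatorname{dist}(x,\mathcal V_t)^2<\Delta\big)\le(3/\sqrt\gamma)^N\,\pi(\tau,\Delta+\gamma R).\tag{13}$$

Combine (11)–(13) and sum over the $N+1\le2^N$ values of $t$. Since $2\cdot14^2\cdot3e<3200$, we obtain (4). ∎

### C. THE PHASE TRANSITION

**Proof of Theorem 2:** (a) In (3) we have $\tau_1>0$. As long as $\mathcal E(\tau_t)\ge\varepsilon$, definition (5) gives $\tau_{t+1}\ge(m/m^*(\varepsilon))\tau_t$. Since $\mathcal E$ tends to zero, some fixed $t$ has $\mathcal E(\tau_t)<\varepsilon$.

(b) Slightly decreasing a maximizer in (5) gives $\tau>0$ with $\mathcal E(\tau)>\varepsilon$ and $m/k<\tau(s+\mathcal E(\tau))$. Choose $\varepsilon'\in(\varepsilon,\mathcal E(\tau))$ with $m/k<\tau(s+\varepsilon')$. Set $\Delta=\varepsilon'k$ and $R=\sigma^2+M^2k$. For a sufficiently small fixed $\gamma>0$ and all large $k$,

$$\tau\ge\frac{(1+\gamma)m}{\sigma^2+\Delta},\qquad\Delta+\gamma R\le(\mathcal E(\tau)-\gamma)k.$$

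Lemma 1 gives $\pi(\tau,\Delta+\gamma R)\le e^{-c_1m}$ for a constant $c_1>0$.

Take $N=\lfloor cm/\log(2+k/\sigma^2)\rfloor+1$. By (1), for large $k$ we have $N\le2cm/\log(2+k/\sigma^2)\le3cm$. The ratio $R/(\sigma^2+\Delta)$ is bounded, so for small $c$,

$$\frac Nm\log K\le\frac Nm\left(C+2\log\frac mN+\frac12\log\Big(2+\frac k{\sigma^2}\Big)\right)\le C'c\log\frac1c.$$

Choose $c$ so small that the last expression is below $c_1/2$ and $N<\min(m,n)$. Both terms in (4) are then exponentially small in $k$. Decreasing $c$ once more gives the stated bound. ∎

### D. GRADED NIHT AND CGIHT

Fix $x\in\mathcal X$ with support $T$. Write $x_{[l]}$ for its restriction to level $l$, with $x_{[l]}=0$ and $E_l=0$ for $l>r$. Define $x_{<l}$ and $x_{\le l}$ similarly. Let $\lambda>0$ be the smaller solution of $(1-3\lambda)^2(1+\gamma)=1$. In this subsection, constants $C$ depend only on the parameters fixed in Theorem 3.

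**Lemma 3.** *Suppose $m\ge(1+\gamma)m^\circ$ and $0<\eta<1/2$. If $\Lambda_0$ is sufficiently large in terms of $\eta$ and the fixed parameters, the following hold with high probability.*

*(i) For all $|F|\le2\eta k$, we have $\|A_{T\cup F}^*A_{T\cup F}-I\|\le\omega:=C\sqrt\eta$.*

*(ii) For every $l\ge1$, on the levels $i\le\min(l,r)$,*

$$A^*(y-Ax_{<l})=x_{[l]}+\phi^l+\psi^l.$$

*Here $\phi^l$ vanishes on $T$, its entries on level $i$ have magnitude at most $(1-3\lambda)h_i$, and $\|\psi^l\|\le\eta\sqrt k$. If $\sigma=0$ and $l>r$, then $\phi^l=\psi^l=0$.*

*Proof:* (i) Since $m\ge2k_i\Lambda_i$ for every $i$, we have $\log(n/k)\le\max_i\Lambda_i\le Cm/k$. For large $\Lambda_0$, it follows that $k/m\le\eta$ and that there are at most $e^{C\eta m}$ sets $F$.

For each $F$, the singular values of $A_{T\cup F}$ lie within $\sqrt{2k/m}+t$ of one, except with probability $2e^{-mt^2/2}$ [28, Ch. 9]. Take $t$ to be a large multiple of $\sqrt\eta$ and apply a union bound.

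(ii) It suffices to treat $l\le r+1$. Put $b=y-Ax_{<l}$ and $D=\sigma^2+E_l$. If $D=0$, then $b=0$. Otherwise, (9) applied to $x'=x-x_{<l}$ gives

$$A^*b=\frac{\|b\|^2}Dx'+\frac{\|b\|}{\sqrt m}\Big(I-\frac{x'x'^*}D\Big)^{1/2}z$$

for a standard Gaussian vector $z$. The ratio $\|b\|^2/D$ tends to one in probability, and the matrix square root changes $z$ in only one fixed direction. Hence, with $v=(sk+E_l)/m$,

$$\|A^*b-x'-\sqrt v\,z\|=o_{\mathbb P}(\sqrt k).$$

Off $T$, let $\phi^l$ be $\sqrt v\,z$ clipped at magnitude $(1-3\lambda)h_i$ on level $i$. For $i\le\min(l,r)$, the assumption on $m$ gives

$$2v\Lambda_i\le(1-3\lambda)^2h_i^2.$$

We also have $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Clipping therefore removes expected energy at most $n_ive^{-\Lambda_i}=k_iv$ from level $i$. The coordinates in $T$ contribute another $k_iv$. By the law of large numbers, $\|\psi^l\|^2\le Ck/\Lambda_0+o_{\mathbb P}(k)$, which proves the claim. ∎

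**Proof of Theorem 3(a):** We choose $\eta$ sufficiently small and work on the events of Lemma 3. Define

$$\|v\|_*=\max_{|F|\le\eta k}\|v_{T\cup F}\|,\qquad d^l=x^l-x_{\le l}.$$

We use the step size bounds of [1, Lemmas 2 and 3], which depend only on the spectrum of the current Gram matrix. If $S=T^{l-1}$ satisfies $\|A_S^*A_S-I\|\le\omega\le1/4$, they give

$$|\alpha^l-1|\le2\omega,\qquad0\le\beta^l\le5\omega.\tag{14}$$

Also, $\beta^l=0$ for $l\le r+1$, because $T^0,\dots,T^r$ have different sizes.

We prove by induction that

$$|T^l\setminus T|\le\eta k,\qquad\|d^l\|\le\eta^{1/4}\sqrt k,\qquad\|p^l\|_*\le4\eta^{1/4}\sqrt k\ \text{ if }l>r.\tag{15}$$

This holds at $l=0$. Assume it at $l-1$, so that (14) applies. On the active levels,

$$w^l=\bar x+\alpha^l\phi^l+f,$$

where

$$\bar x=x_{<l}+\alpha^lx_{[l]},\qquad f=(I-\alpha^lA^*A)d^{l-1}+\alpha^l\psi^l+\alpha^l\beta^lp^{l-1}.$$

Set $f$ to zero on the other levels. The vector $d^{l-1}$ is supported on $T\cup T^{l-1}$, so Lemma 3 and (14) give

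$$\|f\|_*\le4\omega\|d^{l-1}\|+2\|\psi^l\|+2\beta^l\|p^{l-1}\|_*\le C\eta^{3/4}\sqrt k.\tag{16}$$

Take $\eta$ small enough that $2\omega\le\lambda$. On an active level $i$, the nonzeros of $\bar x$ then have magnitude between $(1-\lambda)h_i$ and $2h_i$. The entries of $\alpha^l\phi^l$ have magnitude at most $(1-2\lambda)h_i$.

Within each active level, pair every missed index $j\in T\setminus T^l$ with a distinct selected index $j'\in T^l\setminus T$. Since $|w^l_j|\le|w^l_{j'}|$,

$$\lambda h_i\le|f_j|+|f_{j'}|.$$

Any collection of at most $\eta k$ pairs therefore satisfies

$$\lambda^2\sum_{\rm pairs}h_i^2\le2\|f\|_*^2\le C\eta^{3/2}k.$$

For small $\eta$ and large $k$, this excludes a collection of $\lfloor\eta k\rfloor$ pairs. The first claim in (15) follows, and the last display applies to the collection of all pairs.

The difference $x^l-\bar x$ consists of the selected entries of $f$ and $\alpha^l\phi^l$, together with the missed entries of $-\bar x$. Its norm is at most $\|f\|_*+3(\sum_{\rm pairs}h_i^2)^{1/2}$. Thus

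$$\|d^l\|\le C\|f\|_*+2\omega\|x_{[l]}\|\le C\sqrt{\eta k},\tag{17}$$

which gives the second claim. For $l>r$,

$$\|p^l\|_*\le\|\phi^l\|_*+\|\psi^l\|+2\|d^{l-1}\|+\beta^l\|p^{l-1}\|_*.\tag{18}$$

Since $\|\phi^l\|_*\le C\sqrt{\eta k}$, the third claim also follows. Requiring $\sqrt\eta\le\gamma$ proves the error bound for all $l\ge r$.

Now suppose $\sigma=0$. Put $u_l=\|d^l\|$ and $v_l=\beta^{l+1}\|p^l\|_*$, so that $v_r=0$. For $l>r$, the vectors $x_{[l]},\phi^l,\psi^l$ vanish. Inequalities (14) and (16)–(18) give

$$u_l\le C(\omega u_{l-1}+v_{l-1}),\qquad v_l\le5\omega(2u_{l-1}+v_{l-1}).$$

Hence $u_l+\omega^{-1/2}v_l$ contracts by a factor $C\sqrt\omega$ in each iteration. This factor is at most $1/2$ for small $\eta$. ∎

**Proof of Theorem 3(b):** Let $X$ equal each of $\pm h$ with probability $q/2$, and zero otherwise, where $q=e^{-\Lambda}\le1/2$. Suppose $a=h\sqrt\tau$ satisfies $a^2\le2(1-\gamma/2)\Lambda$. The posterior mean $F(u)$ of $X$ given $\sqrt\tau X+Z=u$ obeys

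$$F(u)\le h\min\{1,\,qe^{au-a^2/2}\}.$$

By symmetry, the minimum mean squared error is

$$qh\big(h-\mathbb EF(a+Z)\big)\ge qh^2\Big(1-\mathbb E\min\big\{1,\,e^{-\gamma\Lambda/2+\sqrt{2\Lambda}\,|Z|}\big\}\Big).$$

By dominated convergence, this is at least $(1-\gamma/4)qh^2$ once $\Lambda$ is large.

Let $i$ attain the maximum in (7), and take $\tau=2(1-\gamma/2)\Lambda_i/h_i^2$. By (6), the preceding estimate applies to every level $j\ge i$. Thus $k\mathcal E(\tau)\ge(1-\gamma/4)E_i$. For $\varepsilon k=(1-\gamma)E_i$ we obtain

$$m^*(\varepsilon)\ge k\tau(s+\mathcal E(\tau))\ge(1-\gamma/2)(1-\gamma/4)\,m^\circ>m.$$

Theorem 2(b) applies. ∎

### E. CONVEX REGULARIZERS

The statistical dimension $\delta(\mathcal C)$ of a closed convex cone $\mathcal C\subset\mathbb R^n$ is the expected squared norm of the projection of a standard Gaussian vector onto $\mathcal C$. It is additive over products. By [26, Thm. I], if $m\le\delta(\mathcal C)-\sqrt{8n\log(4/\eta)}$, then $\ker A$ contains a nonzero point of $\mathcal C$ with probability at least $1-\eta$.

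**Proof of Theorem 4:** Let $x$ maximize $f$ on $\mathcal X$. Then $f\le f(x)$ on $\operatorname{conv}\mathcal X$. It suffices to show that $\ker A$ contains a nonzero point of the cone $\mathcal C$ generated by $\operatorname{conv}\mathcal X-x$. Since $\mathcal X$ is a product over the levels, $\mathcal C$ is a product of polyhedral cones $\mathcal C_i$.

Fix an integer $B\ge4/\gamma$. Let $z$ be standard Gaussian on level $i$, and put $t=\sqrt{2(1-\gamma/4)\Lambda_i}$. For large $\Lambda_0$,

$$(n_i-k_i)\,\mathbb P(|Z|>t)\ge2Bk_i.$$

With high probability, level $i$ therefore contains a set $F$ of $Bk_i$ indices, outside the support of $x$, on which $|z_j|>t$.

The vector $(h_i/B)\operatorname{sign}(z)_F$ is an average of $B$ admissible vectors for this level. Hence

$$v=B^{-1}\operatorname{sign}(z)_F-\operatorname{sign}(x_{[i]})\in\mathcal C_i.$$

We have $\|v\|^2=(1+1/B)k_i$ and $z^*v\ge k_it-o_{\mathbb P}(k)$. The projection of $z$ onto $\mathcal C_i$ has norm at least $z^*v/\|v\|$. It follows that $\delta(\mathcal C_i)\ge2(1-\gamma/2)k_i\Lambda_i$ for large $k$.

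Summing over the levels gives $\delta(\mathcal C)-m\ge(\gamma/2)\,m^{\rm cvx}$. This is a fixed positive multiple of $n$, so the cited bound applies with $\eta\to0$. ∎
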